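\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MISE}{MISE}

\begin{document}
\title{CDF and Survival Function Estimation with Arbitrary Density Estimators:\\ A Sharp Reciprocal Law for Deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any consistent density estimator is shown to yield an improvement on the empirical distribution function (EDF). In every family of continuous distributions that can be estimated with squared Hellinger risk $R_n$, where $1/n\ll R_n\ll1$, the deficiency of the EDF under Cram\'er--von Mises loss is at least $(1-o(1))\,3/(2\pi^2R_n)$ observations. No smoothness, shape or tail condition is required, and the constant $3/(2\pi^2)$ cannot be increased. A converse gives the exact deficiency rates $n^{4/5}$ for log-concave densities and $n^{2/3}$ for bounded monotone densities. With a data-driven bandwidth, the bound is attained up to logarithmic end effects without knowledge of $R_n$. The resulting estimator beats the EDF under every continuous distribution, however poor the density estimator may be. A corresponding bound is obtained for the Kaplan--Meier estimator.
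\end{abstract}

\section{Introduction}

The EDF and the Kaplan--Meier estimator are asymptotically efficient in most nonparametric models, yet both can be improved. The improvement is conveniently measured by the \emph{deficiency} of Hodges and Lehmann \cite{HL}, which is the number of additional observations the classical estimator needs in order to catch up. We ask which property of a model makes this number large.

Reiss \cite{Reiss} and Falk \cite{Falk} showed that the deficiency relative to a kernel estimator diverges when the distribution is smooth. Berg and Politis \cite{BP} studied its \emph{rate}. With flat-top kernels they obtained the rates
\[
n^{2p/(2p+1)},\qquad n/\log n,\qquad n
\]
for characteristic functions with polynomial decay, exponential decay and compact support, respectively. These are the reciprocals of the mean squared error rates of the flat-top \emph{density} estimator in the same three cases \cite{PR}. In those calculations the coincidence arises from the bias and variance of one linear smoother.

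We show that, under integrated squared error, it reflects a general law in which neither kernels nor smoothness play a part. For an arbitrary family of continuous distributions,
\[
\text{deficiency of the EDF}\ \times\ \text{Hellinger risk of the family}\ \ge\ \frac{3}{2\pi^2}-o(1),
\]
provided that the risk tends to zero more slowly than $1/n$. This constant is the best possible. The proof is constructive and treats the density estimator, called the \emph{pilot}, as a black box. The pilot may be nonlinear, biased and computed from the same data, and nothing is used about it except its risk.

The closest earlier results concern particular smoothness classes. Golubev and Levit \cite{GL1,GL2} and Efromovich \cite{Efr} developed second-order minimax theory for such classes, where the kinship with density estimation is visible in the form of the optimal estimators. Chac\'on, Monfort and Tenreiro \cite{CMT} analyzed the exact integrated risk of kernel estimators by Fourier methods. Work on the plug-in property \cite{BR,GN} constructs good density estimators whose integrals match the EDF to first order. Marshall's lemma \cite{Mar} shows that the integrated Grenander estimator is never farther than the EDF from a concave distribution function in the supremum norm, but it does not quantify the gain. Brown \cite{Brown} improved on the best invariant estimator over all continuous distributions. We know of no earlier bound on the deficiency in terms of the density estimation risk of a general model.

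Section 2 constructs the estimators. Section 3 contains the reciprocal law, its sharpness and the exact rates under shape constraints. Section 4 removes the need to know the risk of the pilot, and Section 5 treats censored data. Proofs are collected in the Appendix.

\section{Estimation with a Pilot Density}

Let $X_1,\dots,X_n$ be iid with continuous distribution function $F$, and let $\hat F$ be the EDF. The idea is to rely on $\hat F$ at low frequencies and on the pilot at high frequencies. Correcting a pilot by a smoother is a familiar device; cf.\ \cite{HG}. The difficulty here is that the errors of the two estimators may be correlated in an arbitrary way.

A suitable choice of weights removes this difficulty. If $a>0$, $\tau\ge0$ and $\lambda=\min(1,\tau/a)$, then convexity gives, for all complex $z$ and $g$,
\begin{equation}\label{eq:key}
a|(1-\lambda)z+\lambda g|^2\le a|z|^2-(a\wedge\tau)|z|^2+(a\wedge\tau)|g|^2 .
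\end{equation}

The mechanism is easiest to see for the mean integrated squared error (MISE). Suppose that $F$ has a density $f\in L^2(\mathbb R)$ and a finite mean. Let $\hat f$ be any estimator with values in $L^2(\mathbb R)$, let $\tilde\phi(s)=\int e^{isx}\hat f(x)\,dx$ be its Fourier transform, and let $\hat\phi$ be the empirical characteristic function. Define $\tilde F_h$ by requiring $\tilde F_h-\hat F$ to be the $L^2$ function with Fourier transform
\[
\min(1,h^2s^2)\,\frac{\tilde\phi(s)-\hat\phi(s)}{-is}.
\]

\begin{theorem}\label{thm:L2}
If $\E\|\hat f-f\|_2^2+\|f\|_2^2/n\le\rho$ and $h=1/(\pi n\rho)$, then
\[
\MISE(\tilde F_h)\le\MISE(\hat F)-\frac1{\pi^2n^2\rho}.
\]
\end{theorem}

Since $\MISE(\hat F)=n^{-1}\int F(1-F)$, the saving is at least $1/(\pi^2\rho\int F(1-F))$ observations. When the characteristic function vanishes outside $[-b,b]$, the sinc pilot allows $\rho=b/(\pi n)$. The guaranteed gain $1/(\pi nb)$ then equals the exact gain of the integrated sinc estimator found in \cite{CMT}.

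Theorem \ref{thm:L2} depends on the scale of measurement, and it needs conditions on $F$. To obtain a statement valid for all continuous $F$, we carry out the same construction on the scale of ranks. Put $N=n+1$ and $M=n+2$. We first describe a rule that takes $N$ distinct points and guesses the value of $F$ at each of them.

The points cut the line into $M$ gaps, each point being assigned to the gap on its left. Group consecutive gaps into intervals $I_1,\dots,I_K$, with $m_j$ gaps in $I_j$. Let $q_j$ be a pilot value for the probability of $I_j$, and let $y\in\mathbb R^M$ have the entry $q_j/m_j$ for each gap in $I_j$. For $1\le k<M$ and $1\le i\le M$ set
\[
e_k(i)=\sqrt{\frac2M}\cos\frac{\pi k(i-1/2)}{M},\qquad a_k=\frac{1}{4\sin^2(\pi k/2M)}.
\]
Given a bandwidth $\ell\ge0$, the guess at the $i$th smallest point is
\begin{equation}\label{eq:rule}
\frac iM+\sum_{k=1}^{M-1}\min\Big(1,\frac{\ell^2}{a_k}\Big)\langle y,e_k\rangle\sum_{i'\le i}e_k(i'),
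\end{equation}
truncated to $[0,1]$. Writing $\delta_i(x_1,\dots,x_N)$ for the guess at $x_i$, we estimate $F$ by
\begin{equation}\label{eq:est}
\delta(t)=\frac1N\sum_{i=1}^N\delta_i(X_1,\dots,X_{i-1},t,X_i,\dots,X_n).
\end{equation}
Ties have probability zero and may be treated arbitrarily. Inserting the query point into the sample is borrowed from leave-one-out arguments in prediction theory \cite{HLW}. For $\ell=0$ we recover Aggarwal's best invariant estimator $(n\hat F+1)/(n+2)$ \cite{Agg}.

\section{Deficiency}

The Cram\'er--von Mises risk of an estimator $\delta$ is
\[
r(\delta,F)=\E\int(\delta-F)^2\,dF .
\]
The EDF has risk $1/(6n)$ for every continuous $F$. Its deficiency relative to $\delta$ is therefore, without any asymptotics,
\[
d(\delta,F)=\frac1{6\,r(\delta,F)}-n .
\]
A \emph{model} $\mathcal F$ is any nonempty set of continuous distributions on $\mathbb R$, and a pilot $\hat P$ is any estimator whose values are probability measures. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define
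\[
d_n(\mathcal F)=\sup_\delta\inf_{F\in\mathcal F}d(\delta,F),\qquad
R_n(\mathcal F)=\inf_{\hat P}\sup_{F\in\mathcal F}\E H^2(\hat P,F),\qquad c_*=\frac3{2\pi^2}.
\]
Thus $d_n(\mathcal F)$ is the number of observations that a single estimator can be guaranteed to save throughout the model.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge1$, $R\ge0$ and $\rho=R+1/(4n)$, and let $\hat P$ be any pilot. Then there is an estimator $\delta$, constructed from $\hat P$ and $R$ alone, such that
\[
d(\delta,F)\ge\frac{c_*}{\rho}-\frac{C}{\rho^{7/8}}
\]
for every continuous $F$ with $\E H^2(\hat P,F)\le R$. The same bound holds for $d_n(\mathcal F)$ in every model with $R_n(\mathcal F)\le R$.
\end{theorem}

No stronger conclusion can be drawn from the risk of the pilot, as the next theorem shows.

\begin{theorem}\label{thm:sharp}
Let $R=R(n)$ satisfy $nR\to\infty$ and $R\log^3n\to0$. Then
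\[
\inf\{d_n(\mathcal F):R_n(\mathcal F)\le R\}=(1+o(1))\,\frac{c_*}{R}.
\]
\end{theorem}

If $\mathcal F$ is covered by $\exp(n\varepsilon^2)$ Hellinger balls of radius $\varepsilon$ and $n\varepsilon^2\ge1$, then $R_n(\mathcal F)$ is at most an absolute constant times $\varepsilon^2$, by the theorem of Le Cam and Birg\'e \cite{Birge}. Theorem \ref{thm:main} therefore has the following consequences.

\begin{corollary}\label{cor:general}
Let $\mathcal F$ be any model.
\begin{itemize}
\item[(i)] If $R_n(\mathcal F)\to0$, then $d_n(\mathcal F)\to\infty$.
\item[(ii)] If $R_n(\mathcal F)=O(1/n)$, then $\liminf d_n(\mathcal F)/n>0$, so the EDF is inefficient to first order.
\item[(iii)] If $\mathcal F$ is covered by $\exp(n\varepsilon_n^2)$ Hellinger balls of radius $\varepsilon_n$, where $n^{-1/2}\le\varepsilon_n\to0$, then $\liminf\varepsilon_n^2\,d_n(\mathcal F)>0$.
\end{itemize}
\end{corollary}

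The inequality cannot be reversed in all models. For distributions symmetric about zero, symmetrizing the EDF saves $3n$ observations, although $R_n$ does not tend to zero. It can be reversed whenever the rate of density estimation is already attained on a ball of smooth perturbations inside the model. Below, $C^s$ is the H\"older space, or the space of $s$ times continuously differentiable functions when $s$ is an integer.

\begin{theorem}\label{thm:converse}
Let $s,a>0$ and let $f_0$ be a bounded density on $[0,1]$. Suppose that $\mathcal F$ contains every density proportional to $f_0e^u$ with $\|u\|_{C^s[0,1]}\le a$. Then $d_n(\mathcal F)=O(n^{2s/(2s+1)})$. If also $R_n(\mathcal F)=O(n^{-2s/(2s+1)})$, then
\[
d_n(\mathcal F)\asymp\frac1{R_n(\mathcal F)}\asymp n^{2s/(2s+1)} .
\]
\end{theorem}

\begin{corollary}\label{cor:shape}
\leavevmode
\begin{itemize}
\item[(i)] For the model of all log-concave densities on $\mathbb R$, $d_n\asymp n^{4/5}$.
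\item[(ii)] For the nonincreasing densities on $[0,1]$ bounded by a constant $B>1$, $d_n\asymp n^{2/3}$.
\end{itemize}
\end{corollary}

Both models contain densities with jumps at unknown places, which satisfy none of the assumptions of \cite{BP}.

\section{Bandwidth Selection}

The bandwidth in Theorem \ref{thm:main} depends on a bound for the risk of the pilot. Such a bound is seldom known, and it may fail when the model is wrong. We therefore test the pilot on held-out observations, in the spirit of \cite{RV}, and smooth only as far as the test permits.

Fix $\eta\in(0,1/2)$. Of the $N$ points supplied to the rule, the first $n_1=\lfloor(1-\eta)n\rfloor$ form the training sample, from which $\hat P$ is computed. The other $n_2=N-n_1$ points form the validation sample.

\begin{quote}
\textsc{Bandwidth Selection Algorithm}\\
Let $\alpha$ and $C_0$ be positive constants. For each integer $K$ with $C_0\log n\le K\le n/(C_0\log n)$, cut the line into $I_1,\dots,I_K$ at the training order statistics of ranks $\lfloor j(n_1+1)/K\rfloor$, $1\le j<K$. Let $q_j=\min\{\hat P(I_j),(1+\alpha^2)/K\}$, and let $\bar p_j$ be the proportion of the validation sample in $I_j$. Accept $K$ if
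\[
\sum_{j=1}^K(\bar p_j-q_j)^2\le\frac1{n_2}+\frac{\alpha}{\pi M}.
\]
Apply \eqref{eq:rule} with the smallest accepted $K$ and with $\ell=M/(\alpha K)$. If no $K$ is accepted, take $\ell=0$.
\end{quote}

\begin{theorem}\label{thm:adapt}
There are constants $\alpha$, $C_0$ and $C$, depending only on $\eta$, such that the resulting estimator \eqref{eq:est} satisfies
\[
d(\delta,F)\ge1+\E\left[\frac{(1-\eta)\,c_*}{H^2(\hat P,F)+Cn^{-1}\log n}-C\log n\right]_+
\]
for every $n\ge2$, every pilot and every continuous $F$.
\end{theorem}

In particular, $\delta$ always has smaller risk than the EDF. By Jensen's inequality the bound remains true with $H^2$ replaced by its mean, which is the actual risk of the pilot at $F$.

For example, take the log-concave maximum likelihood estimator as the pilot. Then $\delta$ saves the optimal order $n^{4/5}$ of observations when $F$ has a log-concave density, and it still beats the EDF when $F$ does not.

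\section{Censored Data and Standardization}

Now let the $X_i$ be nonnegative lifetimes with density $f$ and survival function $S=1-F$, subject to independent right censoring. Let $\bar G(u)$ be the probability that the censoring time is at least $u$. In this section $\hat F$ is the Kaplan--Meier estimator of $F$, held constant after the last observation, and all norms and MISEs refer to a fixed interval $[0,T]$. For fixed positive $B$, $\beta$ and $V$ we assume
\begin{equation}\label{eq:cens}
f\le B\ \text{ on }[0,T],\qquad S(T)\bar G(T)\ge\beta,\qquad\int_0^Tf/\bar G\ge V .
\end{equation}
Let $\omega_k=(k-\frac12)\pi/T$ and $s_k(t)=\sqrt{2/T}\sin\omega_kt$. For any pilot $\hat f\in L^2[0,T]$ computed from the censored sample, put
\[
\tilde F_h=\hat F+\sum_{k\ge1}\min(1,h^2\omega_k^2)\Big\langle\int_0^{\,\cdot}\hat f-\hat F,\ s_k\Big\rangle s_k .
\]
The survival function is estimated by $1-\tilde F_h$.

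\begin{theorem}\label{thm:KM}
Let $R\to0$, $nR\to\infty$ and $h=V/(\pi nR)$. Uniformly over all lifetime and censoring laws satisfying \eqref{eq:cens} and $\E\|\hat f-f\|_2^2\le R$,
\[
\MISE(\tilde F_h)\le\MISE(\hat F)-\frac{V^2-o(1)}{\pi^2n^2R}.
\]
To match $\tilde F_h$, the Kaplan--Meier estimator needs at least $(V^2-o(1))/(\pi^2\sigma^2R)$ additional observations, where
\[
\sigma^2=\int_0^TS(t)^2\int_0^t\frac{f(u)}{S(u)^2\bar G(u)}\,du\,dt .
\]
\end{theorem}

The estimators of Theorems \ref{thm:L2} and \ref{thm:KM} can be standardized at no cost. The nondecreasing functions with values in $[0,1]$ form a closed convex subset of $F+L^2$ that contains $F$. Projection onto this set cannot increase the integrated squared error for any sample.

\section{Discussion and Conclusions}

Under integrated squared error, the ability to estimate the density is by itself enough to improve on the EDF. Every Hellinger risk bound on the line, whether for a shape-constrained estimator, a mixture or a Bayesian procedure, gives a deficiency bound through Theorem \ref{thm:main}. An analogous principle, that learning a distribution permits one to generate additional plausible samples from it, appears in the theory of sample amplification \cite{AGHSV}. There the criterion is total variation between samples, and the rates are different.

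Integration in the loss cannot be dropped. For densities on $[0,1]$ that are constant on each half of the interval, $R_n=O(1/n)$. Yet $\hat F(1/2)$ is a sufficient binomial proportion, and so it is admissible for $F(1/2)$. There is thus no general reciprocal law at a prescribed point.

Two practical limitations remain. The estimator \eqref{eq:est} refits the pilot for each $t$, and it need not be monotone. The projection of Section 5 is not available for it, because the weight $dF$ is unknown. In addition, the constants in Theorem \ref{thm:adapt} have not been tuned for small samples.

\appendix
\section{Technical Proofs}

\noindent\textsc{Proof of Theorem \ref{thm:L2}.}

Let $\phi$ be the characteristic function of $F$. The function $\hat F-F$ has Fourier transform $(\hat\phi-\phi)/(-is)$. Apply \eqref{eq:key} with $a=s^{-2}$, $\tau=h^2$, $z=\hat\phi-\phi$ and $g=\tilde\phi-\phi$. By Parseval's identity,
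\[
\|\tilde F_h-F\|_2^2\le\|\hat F-F\|_2^2-\frac1{2\pi}\int(s^{-2}\wedge h^2)|\hat\phi-\phi|^2\,ds+h^2\|\hat f-f\|_2^2 .
\]
We have $\E|\hat\phi-\phi|^2=(1-|\phi|^2)/n$ and $\int(s^{-2}\wedge h^2)\,ds=4h$. The MISE is therefore reduced by at least $2h/(\pi n)-h^2\rho=1/(\pi^2n^2\rho)$. \qed

\bigskip
\noindent\textsc{Preliminaries on the rank scale.}

Apply rule \eqref{eq:rule} to $N$ iid observations from $F$, and let $\mathcal L$ be the sum of the squared errors of the $N$ guesses. Let $W\in\mathbb R^M$ be the vector of $F$-probabilities of the gaps. It is uniform on the simplex and independent of the ranks. Hence, for a symmetric matrix $\Gamma$ that annihilates constant vectors,
\begin{equation}\label{eq:dir}
\E\,W^\top\Gamma W=\frac{\tr\Gamma}{M(M+1)}.
\end{equation}
We identify quadratic forms with their matrices, and define
\[
A(x)=\sum_ka_k\langle x,e_k\rangle^2,\qquad A_\ell(x)=\sum_k(a_k\wedge\ell^2)\langle x,e_k\rangle^2 .
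\]
The $e_k$ are an orthonormal basis of the vectors with sum zero. Their partial sums are $\sqrt{2a_k/M}\sin(\pi ki/M)$, and these are orthogonal with squared norms $a_k$. So $A(x)$ is the sum of the squared partial sums of $x$, after $x$ has been centered. Summing the variances of the uniform order statistics gives $\E A(W)=N/(6M)$, and then \eqref{eq:dir} gives $\tr A=(M^2-1)/6$.

Since $M^2/(\pi k)^2\le a_k\le M^2/(2k)^2$, comparison with integrals yields
\begin{equation}\label{eq:trace}
\frac{2M\ell}{\pi}-\ell^2-\frac M{\pi^2}\le\tr A_\ell\le M\ell .
\end{equation}

Let $\Pi$ average a vector over the gaps of each $I_j$, and put $Q(x)=A(x-\Pi x)$. The partial sums of $x-\Pi x$ vanish at the end of each interval. Therefore $Q$ is block diagonal, and its $j$th block is the form $A$ in dimension $m_j$. In particular,
\begin{equation}\label{eq:Q}
\tr Q\le\frac M6\max_jm_j,\qquad\|Q\|\le\frac14\max_jm_j^2 .
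\end{equation}
Finally, let $p_j$ be the $F$-probability of $I_j$, and set
\[
w_j=m_j/M,\qquad\chi^2=\sum_j(q_j-p_j)^2/w_j .
\]

\begin{lemma}\label{lem:rank}
The intervals, the $q_j$ and $\ell$ may depend on the data in any way.
\begin{itemize}
\item[(i)] Almost surely, $\mathcal L\le A(W)-A_\ell(W)+\big(\ell\chi/\sqrt M+Q(W)^{1/2}\big)^2$.
\item[(ii)] If $\E\mathcal L\le(N-\gamma)/(6M)$ for a real $\gamma$, then $d(\delta,F)\ge2+\gamma M/N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The value of $F$ at the $i$th smallest point is $W_1+\dots+W_i$. Truncation does not increase the error. With $\lambda_k=\min(1,\ell^2/a_k)$, it follows that
\[
\mathcal L\le\sum_ka_k\big(\lambda_k\langle y,e_k\rangle-\langle W,e_k\rangle\big)^2 .
\]
Apply \eqref{eq:key} with $z=-\langle W,e_k\rangle$ and $g=\langle y-W,e_k\rangle$. This bounds the sum by $A(W)-A_\ell(W)+A_\ell(y-W)$. The triangle inequality gives
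\[
A_\ell(y-W)^{1/2}\le\ell\,|y-\Pi W|+A(W-\Pi W)^{1/2},
\]
and $|y-\Pi W|^2=\chi^2/M$.

(ii) Let $X_0\sim F$ be independent of the sample, so that $r(\delta,F)=\E(\delta(X_0)-F(X_0))^2$. Inserting $X_0$ at any position produces an iid sample of size $N$. Jensen's inequality in \eqref{eq:est} then gives $r(\delta,F)\le\E\mathcal L/N\le(1-\gamma/N)/(6M)$. Now use $1/(1-x)\ge1+x$ for $x<1$.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm:main}.}

Put $\ell=1/(4\pi\rho)\le n/\pi$. Whenever the asserted bound is not positive we use the EDF, so we may assume $\ell\ge1$. Let $m=\lceil\ell^{3/4}\rceil$ and $\varepsilon=\ell^{-1/8}$. Choose nonrandom sizes $m_j\in[m,2m]$. Compute $\hat P$ from the first $n$ of the $N$ points, and set
\[
q_j=\min\{\hat P(I_j),(1+\varepsilon)w_j\},\qquad p_j^*=\min\{p_j,(1+\varepsilon)w_j\}.
\]
Then
\[
|q_j-p_j^*|\le2\sqrt{(1+\varepsilon)w_j}\,\big|\hat P(I_j)^{1/2}-p_j^{1/2}\big| .
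\]
Passing to a partition does not increase Hellinger distance, so for every sample
\begin{equation}\label{eq:hell}
\sum_j(q_j-p_j^*)^2/w_j\le4(1+\varepsilon)H^2(\hat P,F).
\end{equation}

Next, $0\le p_j-p_j^*\le(p_j-w_j)^2/(\varepsilon w_j)$. Unless $K=1$, in which case $p_1=w_1$, the variable $p_j$ is Beta$(m_j,M-m_j)$. Its variance is at most $w_j/M$, and its kurtosis is at most $9$ because both parameters are at least one. Hence
\[
\E\sum_j\frac{(p_j-p_j^*)^2}{w_j}\le\sum_j\frac{9w_j}{\varepsilon^2m_j^2}\le9\,\ell^{-5/4}.
\]
Together with \eqref{eq:hell}, this gives $(\E\chi^2)^{1/2}\le2\sqrt{(1+\varepsilon)R}+3\ell^{-5/8}$.

By \eqref{eq:dir} and \eqref{eq:Q}, $M\E Q(W)\le m/3\le\ell^{3/4}$. Minkowski's inequality and $4\ell^2R\le\ell/\pi$ now yield
\[
M\E\big(\ell\chi/\sqrt M+Q(W)^{1/2}\big)^2\le\big(2\ell\sqrt{(1+\varepsilon)R}+4\ell^{3/8}\big)^2\le4\ell^2R+C\ell^{7/8}.
\]
On the other hand, \eqref{eq:dir} and \eqref{eq:trace} give $M\E A_\ell(W)\ge2\ell/\pi-\ell^2/n-1$.

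By Lemma \ref{lem:rank}(i), the hypothesis of Lemma \ref{lem:rank}(ii) holds with
\[
\gamma=6\Big(\frac{2\ell}\pi-4\ell^2\rho\Big)-C'\ell^{7/8}=\frac{c_*}\rho-C'\ell^{7/8}.
\]
This proves the first assertion. For the second, apply the first with $R'>R$ and let $R'\downarrow R$. \qed

\bigskip
The upper bounds on the deficiency rest on a variant of the van Trees argument \cite{GiL}. The point at which the loss is evaluated is treated as one more observation.

\begin{lemma}\label{lem:vT}
Let $f_0$ be a density on $[0,1]$ and let $\psi_1,\dots,\psi_D$ be bounded functions. Let $\mathcal F$ consist of the densities $f_\theta\propto f_0\exp(\sum_k\theta_k\psi_k)$ with $|\theta_k|\le b_k$, and suppose that all of them are bounded by $B$. For $t\in[0,1]$ let $v_t=c_0(t)+\sum_kc_k(t)\psi_k$, with bounded measurable coefficients and $|v_t|\le B_1$ on $[0,1]$. Put
\[
\gamma=6B^2n\int_0^1\!\!\int_0^1\big(1\{x\le t\}-v_t(x)\big)^2dx\,dt+48B_1^2+12\pi^2\sup_t\sum_{k=1}^D\frac{c_k(t)^2}{b_k^2}.
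\]
If $\gamma<n$, then $d_n(\mathcal F)\le\gamma/(1-\gamma/n)$.
\end{lemma}

\begin{proof}
Give $\theta$ the prior density $\varpi(\theta)=\prod_kb_k^{-1}\cos^2(\pi\theta_k/2b_k)$. The scores $\partial_k\log\varpi$ are independent and centered, with variances $\pi^2/b_k^2$. Given $\theta$, draw $X_0,\dots,X_n$ independently from $f_\theta$. Write $\bar v=v_{X_0}-\int v_{X_0}f_\theta$ and
\[
\Xi=\sum_kc_k(X_0)\,\partial_k\log\Big(\varpi(\theta)\prod_{i=0}^nf_\theta(X_i)\Big)
=\sum_{i=0}^n\bar v(X_i)+\sum_kc_k(X_0)\,\partial_k\log\varpi .
\]
Since $\varpi$ vanishes on the boundary of the box, $\E(\Xi\mid X_0,\dots,X_n)=0$.

Let $e=\hat F(X_0)-F_\theta(X_0)$. For an estimator $\delta$ of finite Bayes risk, let $u=\delta(X_0)-\hat F(X_0)$, which is a function of $X_0,\dots,X_n$. The Bayes risk is
\[
\E(e+u)^2=\frac1{6n}+2\E\,u(e-\Xi/n)+\E u^2\ge\frac1{6n}-\E(e-\Xi/n)^2 .
\]
Furthermore,
\[
e-\frac\Xi n=\frac1n\sum_{i=1}^n\big(1\{X_i\le X_0\}-F_\theta(X_0)-\bar v(X_i)\big)-\frac1n\Big(\bar v(X_0)+\sum_kc_k(X_0)\partial_k\log\varpi\Big).
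\]
Given $(\theta,X_0)$, the terms of the first sum are iid and centered, and the last bracket is constant. It follows that $\E(e-\Xi/n)^2\le\gamma/(6n^2)$. Thus $\sup_\theta r(\delta,F_\theta)\ge(1-\gamma/n)/(6n)$, which is the claim.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm:sharp}.}

Theorem \ref{thm:main} gives the lower bound. For the upper bound, fix $\varepsilon>0$ and an integer $\nu_0\ge2$. For large $n$, choose $J=2^L$ and an integer $\nu\in[\nu_0,2\nu_0]$ such that
\[
J\nu\le4nRe^{-8\varepsilon}<J(\nu+1).
\]
Let $f_0=1$. Take as the $\psi_k$ the Haar functions of levels $0,\dots,L-1$, scaled to have values $\pm1$ on their supports, together with
\[
\cos\big(\pi i(Jx-j)\big)\,1\{j\le Jx<j+1\},\qquad0\le j<J,\quad1\le i<\nu .
\]
These $J\nu-1$ functions are orthogonal and have integral zero. They fall into $g=L+\nu-1=O(\log n)$ groups, within each of which the supports are disjoint. Taking every $b_k=\varepsilon/g$ ensures $e^{-2\varepsilon}\le f_\theta\le e^{2\varepsilon}$. Call the resulting model $\mathcal F$.

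We first check that $R_n(\mathcal F)\le R$. For this step only, rescale the $\psi_k$ to be orthonormal; the parameter set is still a box. The covariance matrix of $\psi(X_1)$ is the Jacobian of $\mu(\theta)=\E_\theta\psi(X_1)$, and its eigenvalues lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Let $\hat\theta$ maximize the likelihood over the box, and let $\bar\psi$ be the sample mean of $\psi$. The first-order condition gives
\[
e^{-2\varepsilon}|\hat\theta-\theta|^2\le\langle\hat\theta-\theta,\mu(\hat\theta)-\mu(\theta)\rangle\le\langle\hat\theta-\theta,\bar\psi-\mu(\theta)\rangle .
\]
So $\E|\hat\theta-\theta|^2\le e^{6\varepsilon}J\nu/n$. Integrating the derivative of $\sqrt{f_\theta}$ along a segment gives $H^2(F_{\hat\theta},F_\theta)\le e^{2\varepsilon}|\hat\theta-\theta|^2/4$. Hence $R_n(\mathcal F)\le e^{8\varepsilon}J\nu/(4n)\le R$.

Now let $v_t$ be the orthogonal projection of $1_{[0,t]}$ onto the span of the constants and the $\psi_k$. In each group at most one coefficient is nonzero, and its modulus is at most one. Thus $|v_t|\le g+1$ and $\sum_kc_k(t)^2/b_k^2\le g^3/\varepsilon^2$.

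The residual is supported on the cell containing $t$. On a cell of unit length, the $i$th orthonormal cosine coefficient of $1_{[0,t]}$ is $\sqrt2\sin(\pi it)/(\pi i)$. Therefore
\[
\int_0^1\!\!\int_0^1\big(1\{x\le t\}-v_t(x)\big)^2dx\,dt=\frac1J\sum_{i\ge\nu}\frac1{\pi^2i^2}\le\frac1{\pi^2J(\nu-1)}.
\]
Lemma \ref{lem:vT} applies with
\[
\gamma\le e^{12\varepsilon}\,\frac{\nu_0+1}{\nu_0-1}\,\frac{c_*}R+O(\log^3n).
\]
By assumption, $\gamma/n\to0$ and $\log^3n=o(1/R)$. Let $n\to\infty$, and then let $\varepsilon\to0$ and $\nu_0\to\infty$. \qed

\bigskip
\noindent\textsc{Proof of Theorem \ref{thm:converse}.}

Take a compactly supported orthonormal wavelet basis whose scaling function $\varphi$ and wavelet $\psi$ have more than $s$ continuous derivatives \cite{Dau}. In Lemma \ref{lem:vT}, use those functions $\varphi(x-k)$ and $\psi(2^lx-k)$, $0\le l<L$, whose supports meet $[0,1]$. Count the former as belonging to level $0$.

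At level $l$ take $b=a'2^{-(L+l)s/2}$. Every admissible linear combination then has $C^s$ norm at most $Ca'\sum_{l<L}2^{-(L-l)s/2}$. This is at most $a$ for a small $a'$ that does not depend on $L$. So the family lies in $\mathcal F$, and its densities are uniformly bounded.

Fix $x_0$ to the left of the supports of all basis functions, of any level, that meet $[0,1]$. Let $v_t$ be the wavelet expansion of $1_{[x_0,t]}$, truncated below level $L$ and restricted to $[0,1]$. Since $\int\psi=0$, only boundedly many of the relevant coefficients at each level are nonzero. In the normalization above they are bounded.

The squared $L^2[0,1]$ error is therefore $O(2^{-L})$. Also $|v_t|=O(L)$ and $\sum_kc_k(t)^2/b_k^2=O(2^{2Ls})$. Hence $\gamma=O(n2^{-L}+2^{2Ls})$. Choose $2^L\asymp n^{1/(2s+1)}$. Enlarging a model cannot increase $d_n$, so the first assertion follows.

If $R_n(\mathcal F)=O(n^{-2s/(2s+1)})$, Theorem \ref{thm:main} gives the matching lower bound on $d_n(\mathcal F)$. Combined with the first assertion, it also shows that $R_n(\mathcal F)$ is at least of order $n^{-2s/(2s+1)}$. \qed

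\bigskip
\noindent\textsc{Proof of Corollary \ref{cor:shape}.}

(i) The log-concave maximum likelihood estimator has squared Hellinger risk $O(n^{-4/5})$, uniformly over all log-concave densities on $\mathbb R$ \cite{KS}. Apply Theorem \ref{thm:converse} with $s=2$, $a=1$ and $f_0\propto e^{-x^2}$ on $[0,1]$.

(ii) The square roots of the densities are monotone and uniformly bounded. Their $L^2$ metric entropy is thus $O(1/\varepsilon)$ \cite[Theorem 2.7.5]{VW}, and so $R_n=O(n^{-2/3})$. Apply Theorem \ref{thm:converse} with $s=1$, $a=\frac13\log B$ and $f_0\propto e^{-ax}$. \qed

\bigskip
\noindent\textsc{Proof of Theorem \ref{thm:adapt}.}

We use two concentration inequalities, in which $c$ and $C$ are absolute constants.
\begin{itemize}
\item[(T)] (Talagrand \cite{Tal}.) Let $Z$ be the norm of a sum of independent centered Euclidean vectors, each of norm at most $2$. Let $v$ be the largest eigenvalue of the covariance matrix of the sum. Then
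\[
\Pr(|Z-\E Z|>t)\le C\exp\{-ct^2/(v+\E Z+t)\}.
\]
\item[(BL)] (Bobkov and Ledoux \cite{BL}.) Let $\zeta$ have iid standard exponential coordinates. If $g$ is Lipschitz with $|\nabla g|\le a$ and $\max_i|\partial_ig|\le b$, then $\var g(\zeta)\le Ca^2$ and
\[
\Pr(|g(\zeta)-\E g(\zeta)|>t)\le2\exp\{-c\min(t^2/a^2,t/b)\}.
\]
\end{itemize}
We choose $\alpha$ small, then $C_0$ large, and finally the constant $C$ of the theorem. Put $\varepsilon=\alpha^2$. For every $K$ in the range of the algorithm, each of $K$, $n/K$ and $\sqrt n$ is at least $C_0\log n$.

\medskip
\emph{Step 1: a good event.} Let $\Omega$ be the event that the following hold for every $K$ in the range, with $\ell=M/(\alpha K)$:
\begin{itemize}
\item[(a)] $|Kp_j-1|\le\varepsilon$ and $|Kw_j-1|\le\varepsilon$ for all $j$;
\item[(b)] $\big|\,|\bar p-q|^2-1/n_2-|p-q|^2\big|\le\varepsilon\,(|p-q|^2+1/M)$;
\item[(c)] $A_\ell(W)\ge(1-\varepsilon)\,2\ell/(\pi M)$ and $Q(W)\le1/K$.
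\end{itemize}
We claim that, for large $C_0$, $\Pr(\Omega^c)\le C'n^{2-c'C_0}$ with $c'$ and $C'$ depending only on $\alpha$ and $\eta$. Fix $K$.

For (a), the interval $I_j$ contains $b_j$ gaps of the training sample, where $|b_j-(n_1+1)/K|\le1$. So $p_j$ is Beta$(b_j,n_1+1-b_j)$. Given the training sample, $m_j-b_j$ is Binomial$(n_2,p_j)$. Chernoff bounds show that (a) fails with probability at most $C'Ke^{-c'n/K}$.

For (b), condition on a training sample with $\max_jp_j\le2/K$. This fixes $p$ and $q$. Put $\xi=\bar p-p$ and $Z=n_2|\xi|$. In (T) we have $v\le2n_2/K$ and $\E Z^2=n_2(1-|p|^2)$, with $|p|^2\le2/K$. Integrating (T) gives $\var Z\le C(n_2/K+\sqrt{n_2})$. Hence $\E Z/\sqrt{n_2}$ is arbitrarily close to one when $C_0$ is large.

Let $x=\varepsilon\eta/2$. By (T) and Bernstein's inequality,
\[
\big|n_2|\xi|^2-1\big|\le x\quad\text{and}\quad|\langle\xi,p-q\rangle|\le x|p-q|/\sqrt{n_2},
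\]
except with probability $C'\exp\{-c'\min(K,\sqrt n)\}$. These inequalities imply (b), because $n_2\ge\eta M$ and
\[
|\bar p-q|^2-|p-q|^2=|\xi|^2+2\langle\xi,p-q\rangle .
\]

For (c), condition on the ranks. They determine the $m_j$, and by (a) we may suppose $\max_jm_j\le2M/K$. Represent $W$ as $\zeta/\sum_i\zeta_i$. For a positive semidefinite form $\Gamma$, the function $g=\Gamma(\cdot)^{1/2}$ satisfies (BL) with $a^2=\|\Gamma\|$ and $b^2=\max_i\Gamma_{ii}$. If $\Gamma$ annihilates constants, then $\E g(\zeta)^2=\tr\Gamma$. Using $e_k(i)^2\le2/M$, \eqref{eq:trace} and \eqref{eq:Q}, we obtain
\[
\begin{array}{llll}
\Gamma=A_\ell:&a\le\ell,&b^2\le2\ell,&\tr\Gamma\ge M\ell\big(\frac2\pi-\frac1{\alpha K}-\frac1\ell\big);\\[4pt]
\Gamma=Q:&a\le M/K,&b^2\le M/K,&\tr\Gamma\le M^2/(3K).
\end{array}
\]
Take $t=x'\sqrt{M\ell}$ in the first case and $t=x'M/\sqrt K$ in the second, where $x'$ is a small multiple of $\varepsilon$. In both cases $t^2/a^2\ge c'K$ and $t/b\ge c'\sqrt M$. Thus, for large $C_0$, $|g(\zeta)-\sqrt{\tr\Gamma}|\le2t$ except with probability $C'\exp\{-c'\min(K,\sqrt n)\}$. Also $|\sum_i\zeta_i-M|\le x'M$ except with probability $2e^{-c'M}$. These bounds give (c).

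A union bound over $K$ proves the claim. We fix $C_0$ so large that, for all $n\ge2$,
\begin{equation}\label{eq:bad}
(n+6MN)\Pr(\Omega^c)\le1/2 .
\end{equation}

\medskip
\emph{Step 2: every accepted $K$ produces a gain.} In Steps 2 and 3 we work on $\Omega$, and the $O(\cdot)$ constants are absolute. If $K$ is accepted, then (b) gives $(1-\varepsilon)|p-q|^2\le(\alpha/\pi+\varepsilon)/M$. By (a),
\[
\chi^2\le\frac{K|p-q|^2}{1-\varepsilon}\le\frac{1+O(\alpha)}{\pi\ell}.
\]
Since $1/K=\alpha\ell/M$, Lemma \ref{lem:rank}(i) and (c) show that the selected $K$ satisfies
\begin{equation}\label{eq:gain}
A(W)-\mathcal L\ge\frac\ell M\Big[\frac{2(1-\varepsilon)}\pi-\Big(\frac{1+O(\alpha)}{\sqrt\pi}+\sqrt\alpha\Big)^2\Big]\ge\frac{1-O(\sqrt\alpha)}{\pi\alpha K}>0 .
\end{equation}
If no $K$ is accepted, then $\mathcal L=A(W)$.

\medskip
\emph{Step 3: an accurate pilot is accepted.} Write $H=H(\hat P,F)$. By (a), $p_j\le(1+\varepsilon)/K$. The argument for \eqref{eq:hell} then gives $|p-q|^2\le4(1+\varepsilon)H^2/K$. By (b), the integer
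\[
K^*=\Big\lceil\max\Big\{C_0\log n,\ \frac{(1+\varepsilon)^2}{1-\pi\alpha}\,\frac{4\pi MH^2}{\alpha}\Big\}\Big\rceil
\]
is accepted whenever it lies in the range. For small $\alpha$ and large $C$,
\[
6M\,\frac{1-O(\sqrt\alpha)}{\pi\alpha K^*}\ge\frac{(1-\eta)c_*}{H^2+Cn^{-1}\log n}=:\Delta_0 .
\]
If $K^*$ is in the range, the selected $K$ is at most $K^*$, and \eqref{eq:gain} gives $6M(A(W)-\mathcal L)\ge\Delta_0$. Otherwise $K^*>n/(C_0\log n)$, and so $\Delta_0\le C\log n$ for large $C$. In both cases, on $\Omega$,
\[
6M(A(W)-\mathcal L)\ge\Delta:=(\Delta_0-C\log n)_+ .
\]

\medskip
\emph{Step 4: conclusion.} We always have $\mathcal L\le N$ and $\Delta\le n$. By \eqref{eq:bad},
\[
\E\mathcal L\le\E A(W)-\frac{\E[\Delta1_\Omega]}{6M}+N\Pr(\Omega^c)\le\frac{N-(\E\Delta-1/2)}{6M}.
\]
Since $1\le M/N\le2$, Lemma \ref{lem:rank}(ii) gives $d(\delta,F)\ge1+\E\Delta$. \qed

\bigskip
\noindent\textsc{Proof of Theorem \ref{thm:KM}.}

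All bounds below are uniform under \eqref{eq:cens}. Let $c_k(t)=\sqrt{2/T}\cos\omega_kt$. Both $(s_k)$ and $(c_k)$ are orthonormal bases of $L^2[0,T]$. If $e$ has bounded variation and $e(0)=0$, then $\langle e,s_k\rangle=\omega_k^{-1}\int c_k\,de$, because $c_k(T)=0$. Put
\[
\mu_k=h^2\wedge\omega_k^{-2},\qquad\|e\|_h^2=\sum_k\mu_k\Big(\int c_k\,de\Big)^2 .
\]
Then $\|e\|_h\le\|e\|_2$, and $\|e\|_h\le h\|e'\|_2$ when $e$ is absolutely continuous. By \eqref{eq:key},
\begin{equation}\label{eq:KM}
\MISE(\hat F)-\MISE(\tilde F_h)\ge\E\|\hat F-F\|_h^2-h^2R .
\end{equation}

Let $Y(u)$ be the number at risk, $\tau$ the last observed time, and $\hat S=1-\hat F$. We read $1/Y$ as zero when $Y=0$. By the martingale representation of the Kaplan--Meier estimator \cite[Section IV.3]{ABGK},
\[
Z(t)=1-\hat S(t\wedge\tau)/S(t\wedge\tau)
\]
is a centered martingale with predictable variation $\int_0^t(1-Z(u-))^2\,Y(u)^{-1}f(u)/S(u)\,du$. Here $|Z|\le1/\beta$ on $[0,T]$. Moreover $\hat F-F=SZ$ on $[0,T]$, except on an event of probability at most $(1-\beta)^n$.

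The variable $Y(u)$ is Binomial$(n,S(u)\bar G(u))$. So $1/Y-1/(nS\bar G)$ has mean $O(n^{-2})$ and second moment $O(n^{-3})$. It follows first that $\E Z(t)^2=O(1/n)$, and then, by the Cauchy--Schwarz inequality, that
\begin{equation}\label{eq:qv}
\E\big[(1-Z(u-))^2/Y(u)\big]=\frac1{nS(u)\bar G(u)}+O(n^{-2}).
\end{equation}
In particular, $\MISE(\hat F)=\sigma^2/n+O(n^{-2})$.

Write $SZ=\int_0^{\,\cdot}S\,dZ-\int_0^{\,\cdot}Zf\,du$. The second term has expected squared $\|\cdot\|_h$ norm $O(h^2/n)$. For the first, \eqref{eq:qv} gives
\[
\E\Big\|\int_0^{\,\cdot}S\,dZ\Big\|_h^2=\frac{1+O(1/n)}n\int_0^T\kappa_h(u)\frac{f(u)}{\bar G(u)}\,du,
\]
where $\kappa_h(u)=T^{-1}\sum_k\mu_k(1+\cos2\omega_ku)\ge0$.

Comparison with an integral gives $T^{-1}\sum_k\mu_k=2h/\pi+O(h^2)$. Since $\mu_k$ is nonincreasing, summation by parts gives
\[
\Big|\sum_k\mu_k\cos2\omega_ku\Big|\le\frac{h^2}{2\sin(\pi u/T)}.
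\]
Hence $\kappa_h\ge2h/\pi-O(h^{3/2})$ on $[\sqrt h,T-\sqrt h]$.

Now $f/\bar G$ is bounded, $h\to0$ and $nh\to\infty$. Minkowski's inequality therefore yields
\[
\E\|\hat F-F\|_h^2\ge\frac hn\Big(\frac{2V}\pi-o(1)\Big).
\]
Substituting this and $h=V/(\pi nR)$ into \eqref{eq:KM} proves the first assertion. Finally, $d$ additional observations reduce the MISE of the Kaplan--Meier estimator by at most $(\sigma^2d+O(1))/n^2$. As $R\to0$, the second assertion follows. \qed

\begin{thebibliography}{99}

\bibitem{Agg} O.~P. Aggarwal. Some minimax invariant procedures for estimating a cumulative distribution function. \emph{Ann. Math. Statist.}, 26, 1955.

\bibitem{ABGK} P.~K. Andersen, \O. Borgan, R.~D. Gill and N.~Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.

\bibitem{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan and G.~Valiant. On the statistical complexity of sample amplification. \emph{Ann. Statist.}, 52, 2024.

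\bibitem{BP} A.~Berg and D.~N. Politis. CDF and survival function estimation with infinite-order kernels. \emph{Electron. J. Stat.}, 3:1436--1454, 2009.

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.}, 31, 2003.

\bibitem{Birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.

\bibitem{BL} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 107, 1997.

\bibitem{Brown} L.~D. Brown. Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. \emph{Ann. Statist.}, 16, 1988.

\bibitem{CMT} J.~E. Chac\'on, P.~Monfort and C.~Tenreiro. Fourier methods for smooth distribution function estimation. \emph{Statist. Probab. Lett.}, 84, 2014. arXiv:1305.2476.

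\bibitem{Dau} I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{Efr} S.~Efromovich. Second order efficient estimating a smooth distribution function and its applications. \emph{Methodol. Comput. Appl. Probab.}, 3, 2001.

\bibitem{Falk} M.~Falk. Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \emph{Statist. Neerlandica}, 37, 1983.

\bibitem{GiL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{GN} E.~Gin\'e and R.~Nickl. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. \emph{Probab. Theory Related Fields}, 143:569--596, 2009.

\bibitem{GL1} G.~K. Golubev and B.~Y. Levit. On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.}, 5, 1996.

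\bibitem{GL2} G.~K. Golubev and B.~Y. Levit. Asymptotically efficient estimation for analytic distributions. \emph{Math. Methods Statist.}, 5, 1996.

\bibitem{HLW} D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115, 1994.

\bibitem{HG} N.~L. Hjort and I.~K. Glad. Nonparametric density estimation with a parametric start. \emph{Ann. Statist.}, 23, 1995.

\bibitem{HL} J.~L. Hodges and E.~L. Lehmann. Deficiency. \emph{Ann. Math. Statist.}, 41, 1970.

\bibitem{KS} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016. Theorem 9 of arXiv:1404.2298.

\bibitem{Mar} A.~W. Marshall. Discussion of Barlow and van Zwet's paper. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge University Press, 1970.

\bibitem{PR} D.~N. Politis and J.~P. Romano. Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.}, 68, 1999.

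\bibitem{Reiss} R.-D. Reiss. Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.}, 8, 1981.

\bibitem{RV} J.~Robins and A.~van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.

\bibitem{Tal} M.~Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.}, 126, 1996.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}
\end{document}
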